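# A short proof of the existence theorem for almost greedy bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kalton and Kutzarova proved that a Banach space with a basis has an almost greedy basis if it contains a complemented subspace with a symmetric basis and finite cotype. We give a short self-contained proof. In place of finite cotype it assumes only that the symmetric basis is not equivalent to the unit vector basis of $c_0$. We also give a short deduction, from Grothendieck's theorem, of their result that $c_0$ is the only $\mathcal L_\infty$ space with a quasi-greedy basis. That result shows that $c_0$ has to be excluded.

## 1. Introduction

Let $(x_k)$ be a semi-normalized Schauder basis of a real Banach space, with biorthogonal functionals $(x_k^*)$. For finite $A\subset\mathbb N$ put
$$P_Ax=\sum_{k\in A}x_k^*(x)x_k .$$
The set $A$ is *greedy* for $x$ if $|x_j^*(x)|\le |x_k^*(x)|$ whenever $k\in A$ and $j\notin A$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [7] approximates $x$ by its projections onto such sets. The basis is *almost greedy* [6] if there is a constant $C$ such that
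$$\|x-P_Ax\|\le C\|x-P_Bx\|\quad\text{whenever $A$ is greedy for $x$ and }|B|\le|A|. \tag{1.1}$$
It is *quasi-greedy* if (1.1) holds for $B=\emptyset$.

Extending work of Wojtaszczyk [10], Dilworth, Kalton and Kutzarova obtained the following theorem [5, Theorem 7.4].

*If $X$ has a basis, and some complemented subspace $S$ of $X$ has a symmetric basis and finite cotype, then $X$ has an almost greedy basis.*

Their proof builds a sequence space from an averaging projection on $S$ and places it between two Lorentz spaces. Cotype gives a lower regularity property of the fundamental function, and hence democracy. Quasi-greediness is proved by one argument for $S=\ell_1$ and by another for the remaining spaces. Finally, quasi-greedy democratic bases are almost greedy by [6].

Albiac, Ansorena, Dilworth and Kutzarova [4] reworked the method for subsymmetric bases, again obtaining democracy from a Lorentz embedding and lower regularity. Albiac, Ansorena, Bello and Wojtaszczyk [1] allowed $X$ to be quasi-Banach, assuming both lower and upper regularity. They derive quasi-greediness from the Lorentz estimates and a bound for $P_A$ when $|A|<\min A$. A further extension to nonlocally convex spaces is given in [2].

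We keep the construction of [5] and replace its analysis. Let $(e_k)$ be the symmetric basis and $f(m)=\|e_1+\dots+e_m\|$. In Section 3 we write the new basis explicitly in $X\oplus S$, in such a way that
$$\|x_k-e_k\|\le \frac{2f(N)}{N},\qquad \|x_k^*-e_k^*\|\le\frac{2}{f(N)}$$
when $k$ lies in a block of length $N$. Errors of this size are harmless on a set of at most $4N$ indices, by the triangle inequality. In Section 4 we deduce (1.1) directly. The argument needs no Lorentz embedding, regularity lemma or characterization of almost greedy bases, and it treats $\ell_1$ like any other space. Cotype is not used either: it is enough that $(e_k)$ is not equivalent to the unit vector basis of $c_0$. Under essentially this hypothesis, [5, Corollary 7.3] gives only a quasi-greedy basis.

Besides the construction, two ideas are borrowed. Cutting a greedy set at an initial segment, and bounding the projection onto the remainder, appears in [5, Theorem 5.4] and [1, Propositions 2.9 and 2.13]. Comparing $A$ and $B$ through $A\setminus B$ and $B\setminus A$ is the standard device of [6, 7]. Our contribution is the perturbation argument, which supplies all the estimates at once, together with the choice of blocks that removes the cotype assumption.

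Section 5 is not needed for the existence theorem. It shows that $c_0$ is a true exception, by means of a short proof of the nonexistence theorem of [5].

All spaces are real, and $X\sim Y$ means that $X$ and $Y$ are isomorphic. Other terminology follows [8].

## 2. Preliminaries

Let $S$ have a symmetric basis $(e_k)$. After the usual renorming [8, Section 3.a], $\|e_k\|=1$ and the norm is invariant under permutations and changes of sign of the coefficients. In particular, the norm is monotone in the moduli of the coefficients. Put $f(m)=\|e_1+\dots+e_m\|$.

**Lemma 2.1.** *Let $|A|=m\ge1$ and let $(a_k)_{k\in A}$ be scalars.*

(a) *Replacing the coefficients of a vector on a finite set by their mean does not increase its norm.*

(b) *We have*
$$f(m)\min_{k\in A}|a_k|\le\frac{f(m)}{m}\sum_{k\in A}|a_k|\le\Big\|\sum_{k\in A}a_ke_k\Big\|\le f(m)\max_{k\in A}|a_k|. \tag{2.2}$$

(c) *$f(m)$ is nondecreasing and $f(m)/m$ is nonincreasing.*

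*Proof.* The new vector in (a) is an average of permutations of the old one. The middle inequality in (2.2) is (a) applied to $\sum_{k\in A}|a_k|e_k$. The outer inequalities are clear, as is the monotonicity of $f$. Taking $j$ of the $a_k$ equal to $1$ and the rest equal to $0$ in (2.2) gives $f(m)/m\le f(j)/j$ for $j\le m$. ∎

If $f$ is bounded, then (2.2) shows that $(e_k)$ is equivalent to the unit vector basis of $c_0$. In Sections 3 and 4 we exclude this case, so that $f(m)\to\infty$.

## 3. Construction of the basis

Let $X$ have a normalized basis $(b_n)$. Passing to the equivalent norm $\max(\|x\|,\sup_n|b_n^*(x)|)$, we may assume that $\|b_n^*\|=1$ as well. We work in $Z=X\oplus S$ with the sum norm. The functionals $b_n^*$ and $e_k^*$ are extended by zero on the other summand.

Choose positive integers $N_1<N_2<\cdots$ with $f(N_{n+1})\ge2f(N_n)$. By Lemma 2.1(c), also $N_{n+1}\ge2N_n$. Summing geometric series, we get
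$$\sum_{n:\,N_n<r}N_n<2r\quad(r>0),\qquad \sum_{n:\,N_n<m}f(N_n)\le2f(m)\quad(m\in\mathbb N). \tag{3.3}$$
Split $\mathbb N$ into consecutive intervals $\sigma_n$ of length $N_n$, and write $N(k)=N_n$ for $k\in\sigma_n$. Put
$$v_n=\frac1{f(N_n)}\sum_{k\in\sigma_n}e_k,\qquad v_n^*=\frac{f(N_n)}{N_n}\sum_{k\in\sigma_n}e_k^* .$$
These have norm one, by (2.2). Interlace them with the basis of $X$:
$$(z_n)=(b_1,v_1,b_2,v_2,\dots),\qquad (z_n^*)=(b_1^*,v_1^*,b_2^*,v_2^*,\dots).$$
Then $(z_n,z_n^*)$ is a biorthogonal system. For $k\in\sigma_n$ define
$$x_k=e_k+\frac{f(N_n)}{N_n}(z_n-v_n),\qquad x_k^*=e_k^*+\frac1{f(N_n)}(z_n^*-v_n^*). \tag{3.4}$$
This is the construction of [5] applied to the sequence $(z_n)$. Including the $v_n$ among the $z_n$ makes the $x_k$ span all of $Z$. From (3.4) we read off
$$\|x_k-e_k\|\le\frac{2f(N(k))}{N(k)},\qquad \|x_k^*-e_k^*\|\le\frac2{f(N(k))}. \tag{3.5}$$

Define $P_A$ as in the Introduction. Call a finite set $A$ *short* if $|A|\le4N(k)$ for every $k\in A$.

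**Lemma 3.1.** *Let $|A|=m\ge1$.*

(a) *For all scalars $(a_k)_{k\in A}$,*
$$\Big\|\sum_{k\in A}a_kx_k\Big\|\le7f(m)\max_{k\in A}|a_k|.$$

(b) *If $A$ is short, then for all $x\in Z$,*
$$\Big\|\sum_{k\in A}x_k^*(x)e_k\Big\|\le9\|x\|\qquad\text{and}\qquad\|P_Ax\|\le81\|x\|.$$

*Proof.* (a) Consider $\sum_{k\in A}\|x_k-e_k\|$. By (3.5), each $k$ with $N(k)\ge m$ contributes at most $2f(m)/m$, and each interval $\sigma_n$ with $N_n<m$ contributes at most $2f(N_n)$. By (3.3) the sum is at most $6f(m)$. Now use the last inequality in (2.2).

(b) If $m\le4N$, then Lemma 2.1(c) gives
$$f(m)\le f(4N)\le4f(N),\qquad \frac{f(N)}N\le\frac{f(4N)}{N}\le\frac{4f(m)}m.$$
Hence $\|x_k^*-e_k^*\|\le8/f(m)$ and $\|x_k-e_k\|\le8f(m)/m$ for all $k\in A$. Put $a_k=x_k^*(x)$. Two applications of (2.2) yield
$$\Big\|\sum_{k\in A}a_ke_k\Big\|\le\Big\|\sum_{k\in A}e_k^*(x)e_k\Big\|+f(m)\frac{8\|x\|}{f(m)}\le9\|x\|$$
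and
$$\|P_Ax\|\le\Big\|\sum_{k\in A}a_ke_k\Big\|+\frac{8f(m)}m\sum_{k\in A}|a_k|\le9\Big\|\sum_{k\in A}a_ke_k\Big\|.\qquad∎$$

**Proposition 3.2.** *$(x_k)$ is a semi-normalized basis of $Z$, with biorthogonal functionals $(x_k^*)$.*

*Proof.* For $k\in\sigma_n$ write
$$x_k=u_k+\frac{f(N_n)}{N_n}z_n,\qquad x_k^*=u_k^*+\frac{z_n^*}{f(N_n)},$$
where
$$u_k=e_k-\frac1{N_n}\sum_{j\in\sigma_n}e_j,\qquad u_k^*=e_k^*-\frac1{N_n}\sum_{j\in\sigma_n}e_j^* .$$
We have $u_k^*(z_j)=z_j^*(u_k)=0$ for all $j$ and $k$. Also, $u_k^*(u_l)$ equals $\delta_{kl}-1/N_n$ if $k,l\in\sigma_n$, and vanishes if $k$ and $l$ lie in different intervals. Therefore $x_k^*(x_l)=\delta_{kl}$. By (3.5), $\|x_k\|\le 3$ and $\|x_k^*\|\le3$, so $(x_k)$ is semi-normalized.

Fix $x\in Z$. Since both $u_k$ and $u_k^*$ sum to zero over $\sigma_n$,
$$P_{\sigma_n}x=\sum_{k\in\sigma_n}e_k^*(x)e_k-v_n^*(x)v_n+z_n^*(x)z_n. \tag{3.6}$$
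The series $\sum_nv_n^*(x)v_n$ converges, because Lemma 2.1(a) gives
$$\Big\|\sum_{n=p}^qv_n^*(x)v_n\Big\|\le\Big\|\sum_{n=p}^q\sum_{k\in\sigma_n}e_k^*(x)e_k\Big\|.$$
It follows that $\sum_nz_n^*(x)z_n=\sum_nb_n^*(x)b_n+\sum_nv_n^*(x)v_n$. Summing (3.6) over $n$, we obtain $\sum_nP_{\sigma_n}x=x$.

Every $A\subset\sigma_n$ is short, so
$$\max_{A\subset\sigma_n}\|P_Ax\|=\max_{A\subset\sigma_n}\|P_AP_{\sigma_n}x\|\le81\|P_{\sigma_n}x\|\to0 .$$
Thus $\sum_kx_k^*(x)x_k$ converges to $x$. The expansion is unique by biorthogonality. ∎

## 4. Existence of almost greedy bases

**Proposition 4.1.** *The basis $(x_k)$ is almost greedy.*

*Proof.* Let $K$ be its basis constant. Suppose that $A$ is greedy for $x$ and $|B|\le|A|$. Put
$$y=x-P_Bx,\qquad D=A\setminus B,\qquad d=|D|.$$
Then $|B\setminus A|\le d$. If $d=0$ then $A=B$ and there is nothing to prove, so assume $d\ge1$. Let $t=\min_{k\in A}|x_k^*(x)|$. The coefficients of $y$ have modulus at least $t$ on $D$ and at most $t$ off $D$.

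Let $I=\{k:N(k)<d/4\}$. This is an initial segment of $\mathbb N$, possibly empty, and $|I|<d/2$ by (3.3). Hence $E=D\setminus I$ is short and $|E|>d/2$. By Lemma 2.1 and Lemma 3.1(b),
$$tf(d)\le2tf(|E|)\le2\Big\|\sum_{k\in E}x_k^*(y)e_k\Big\|\le18\|y\|. \tag{4.7}$$
Since $x-P_Ax=y-P_Dy+P_{B\setminus A}x$, we have
$$x-P_Ax=(y-P_Iy)-P_Ey+P_{I\setminus D}\,y+P_{B\setminus A}\,x .$$
The first term has norm at most $(1+K)\|y\|$. The second has norm at most $81\|y\|$, by Lemma 3.1(b). Each of the last two has at most $d$ nonzero coefficients, all of modulus at most $t$. By Lemma 3.1(a) and (4.7), each therefore has norm at most $7tf(d)\le126\|y\|$. So (1.1) holds with $C=K+334$. ∎

**Theorem 4.2.** *Let $X$ be a Banach space with a basis, and let $S$ be a complemented subspace of $X$ with a symmetric basis that is not equivalent to the unit vector basis of $c_0$. Then $X$ has an almost greedy basis. In particular, this holds if $S$ has a symmetric basis and finite cotype.*

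*Proof.* Separating odd and even coordinates gives $S\sim S\oplus S$. Writing $X\sim W\oplus S$, we get $X\sim W\oplus S\oplus S\sim Z$, and Proposition 4.1 applies. The last assertion follows because $c_0$ does not have finite cotype. ∎

**Remark 4.3.** Lemma 3.1(a), and (4.7) with $x=\sum_{k\in A}\pm x_k$ and $B=\emptyset$, give
$$\frac1{18}f(|A|)\le\Big\|\sum_{k\in A}\pm x_k\Big\|\le7f(|A|).$$
So the basis is superdemocratic, with fundamental function equivalent to $f$. Slow growth is allowed. For the Lorentz sequence space with weights $1/k$, which does not have finite cotype, $f(m)$ is of order $\log(m+1)$.

**Remark 4.4.** The proof also covers subsymmetric bases, the setting of [4], with larger constants. Renorm so that the norm is invariant under spreading and changes of sign. Averaging over consecutive disjoint sets then has norm at most $2$ [8, Proposition 3.a.4]. This replaces Lemma 2.1(a) and costs a factor $2$ in the middle inequality of (2.2). The ratio $f(m)/m$ is still nonincreasing, since $(m-1)(e_1+\dots+e_m)$ is a sum of $m$ vectors of norm $f(m-1)$.

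## 5. Nonexistence in $\mathcal L_\infty$ spaces

A Banach space $Y$ is a *GT space* if there is a constant $\kappa$ such that
$$\sum_j\|Ty_j\|\le\kappa\|T\|\max_{\pm}\Big\|\sum_j\pm y_j\Big\| \tag{5.8}$$
for every bounded operator $T:Y\to\ell_2$ and every finite family $(y_j)$ in $Y$. By Grothendieck's theorem, the dual of an $\mathcal L_\infty$ space is a GT space (see [9]).

In this section $(x_k)$ is an arbitrary semi-normalized basis, and $\mathcal G_ax$ is the projection of $x$ onto $\{k:|x_k^*(x)|\ge a\}$. For $\varepsilon<1/2$, the next result is [5, Theorem 8.5]; see also [3, Theorem 4.4]. Those proofs iterate (5.8) until the basis is shown to be Hilbertian. We use the operator of [5, Proposition 8.1], but apply (5.8) only once. The preliminary estimate (5.9) is essentially [5, Propositions 4.2 and 4.3], and we include its proof.

**Theorem 5.1.** *Let $(x_k)$ be a semi-normalized basis of $X$, where $X^*$ is a GT space. Suppose that, for some $C$ and some $0\le\varepsilon<1$,*
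$$\|\mathcal G_ax\|\le Ca^{-\varepsilon}\|x\|\quad\text{whenever }0<a\le1\text{ and }\sup_k|x_k^*(x)|\le1 .$$
*Then $(x_k)$ is equivalent to the unit vector basis of $c_0$.*

*Proof.* Renorm so that $\|x_k^*\|\le1$ for all $k$, and put $c=\sup_k\|x_k\|$. Let $\|x\|\le1$, $\|x^*\|\le1$ and $0<a\le1$, and put $\Lambda_a=\{k:|x_k^*(x)|\ge a\}$. Comparing coefficients shows that
$$s:=\sum_{k\in\Lambda_a}\operatorname{sgn}(x_k^*(x))\,x_k=\frac{\mathcal G_ax}{a}-\int_a^1\mathcal G_ux\,\frac{du}{u^2}.$$
Hence $\|s\|\le2Ca^{-1-\varepsilon}$. For $F\subset\Lambda_a$ and $0<\delta<1$ we have $P_Fs=\mathcal G_1(s-\delta P_{\Lambda_a\setminus F}s)$. Letting $\delta\to0$ gives $\|P_Fs\|\le C\|s\|$. Splitting $\Lambda_a$ according to the sign of $x^*(x_k)x_k^*(x)$, we obtain
$$\sum_{k\in\Lambda_a}|x^*(x_k)|\le4C^2a^{-1-\varepsilon}. \tag{5.9}$$

Fix a nonempty finite set $A$ and put
$$\varphi=\max_\pm\Big\|\sum_{k\in A}\pm x_k\Big\|=\sup_{\|y^*\|\le1}\sum_{k\in A}|y^*(x_k)|.$$
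Since $\varepsilon<1$, there is $0<\gamma<1/2$ with $(1+\varepsilon)(1-\gamma)<1$. By (5.9),
$$\sum_{k\in A}|x^*(x_k)x_k^*(x)|=\int_0^1\sum_{k\in A\cap\Lambda_a}|x^*(x_k)|\,da\le\int_0^1\varphi^\gamma\,(4C^2a^{-1-\varepsilon})^{1-\gamma}\,da=C'\varphi^\gamma,$$
where $C'<\infty$ does not depend on $A$, $x$ or $x^*$. Consequently $\|\sum_{k\in A}\pm x^*(x_k)x_k^*\|\le C'\varphi^\gamma$ for all choices of signs.

Define $T:X^*\to\ell_2(A)$ by $Ty^*=(y^*(x_k))_{k\in A}$. Then $\|T\|^2\le c\varphi$, and $\|Tx_k^*\|=1$ for $k\in A$. Apply (5.8) to the vectors $x^*(x_k)x_k^*$, $k\in A$, and take the supremum over $x^*$. This gives
$$\varphi\le\kappa\,c^{1/2}C'\varphi^{1/2+\gamma}.$$
As $\gamma<1/2$, the number $\varphi$ is bounded independently of $A$. Finally, $\|x_k^*\|\le1$ and convexity give
$$\max_{k\in A}|a_k|\le\Big\|\sum_{k\in A}a_kx_k\Big\|\le\varphi\max_{k\in A}|a_k|.\qquad∎$$

**Corollary 5.2** ([5, Corollary 8.6]). *An infinite-dimensional $\mathcal L_\infty$ space with a quasi-greedy basis is isomorphic to $c_0$.*

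*Proof.* A quasi-greedy basis satisfies the hypothesis of Theorem 5.1 with $\varepsilon=0$. ∎

The space $C[0,1]$ has a basis and a complemented copy of $c_0$, and it is not isomorphic to $c_0$. By Corollary 5.2 it has no almost greedy basis. So Theorem 4.2 becomes false if the unit vector basis of $c_0$ is admitted.

## References

Numbered results of [1], [3] and [4] refer to the arXiv versions.

[1] F. Albiac, J. L. Ansorena, G. Bello and P. Wojtaszczyk, *Existence of almost greedy bases in mixed-norm sequence and matrix spaces, including Besov spaces*, Constr. Approx., doi:10.1007/s00365-023-09662-0; arXiv:2208.10203.

[2] F. Albiac, J. L. Ansorena and M. Berasategui, *Boundedness of the averaging projections in nonlocally convex Lorentz sequence spaces and applications to basis theory*, arXiv:2605.11295.

[3] F. Albiac, J. L. Ansorena, M. Berasategui, P. M. Berná and S. Lassalle, *Weaker forms of unconditionality of bases in greedy approximation*, arXiv:2106.00975.

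[4] F. Albiac, J. L. Ansorena, S. J. Dilworth and D. Kutzarova, *Building highly conditional almost greedy and quasi-greedy bases in Banach spaces*, J. Funct. Anal. 276 (2019), 1893–1924; arXiv:1803.08351.

[5] S. J. Dilworth, N. J. Kalton and D. Kutzarova, *On the existence of almost greedy bases in Banach spaces*, Studia Math. 159 (2003), 67–101.

[6] S. J. Dilworth, N. J. Kalton, D. Kutzarova and V. N. Temlyakov, *The thresholding greedy algorithm, greedy bases, and duality*, Constr. Approx. 19 (2003), 575–597.

[7] S. V. Konyagin and V. N. Temlyakov, *A remark on greedy approximation in Banach spaces*, East J. Approx. 5 (1999), 365–379.

[8] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I. Sequence Spaces*, Springer, Berlin, 1977.

[9] G. Pisier, *Factorization of Linear Operators and Geometry of Banach Spaces*, CBMS Regional Conf. Ser. in Math. 60, Amer. Math. Soc., Providence, RI, 1986.

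[10] P. Wojtaszczyk, *Greedy algorithm for general biorthogonal systems*, J. Approx. Theory 107 (2000), 293–314.
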